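# The Time Complexity of Model Restoration: Gradual Schedules Cannot Beat a Static Sub-model, but Cyclic Ones Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-heterogeneous federated learning gives slow clients pruned sub-models, and gradual model restoration enlarges them as training proceeds. We determine how much time any density schedule can save on $L$-smooth convex losses. Suppose that pruning removes weights of norm $r$ from an optimum of norm $R$, and changes the Hessian in the retained coordinates by $\delta$. When $Lr^2$ exceeds a constant multiple of the target error $\varepsilon$, we prove that $\Theta\big(\sqrt{(Lr^2+\delta R^2)/\varepsilon}\big)$ rounds on larger models are necessary and sufficient. One method, **Cyclic Model Restoration** (CMR), attains this count at all densities simultaneously. Its overhead is constant for a fixed number of densities and sub-polynomial in general. By contrast, we show that a schedule whose density only grows is no faster in the worst case than the best static sub-model, even for least squares. On a power-law ladder, the best gradual schedule needs time $\Theta(\varepsilon^{-1})$ where CMR needs $\varepsilon^{-1/2-o(1)}$. Without control of $\delta$, no schedule beats the static rate. The lower bounds hold for arbitrary randomized methods.

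## 1. Introduction

In federated learning (FL), clients train a shared model on data that stay local. When some clients have little bandwidth, model-heterogeneous FL (MHFL) gives them sub-models, obtained by setting part of the weights to zero (Diao et al., 2021; Horváth et al., 2021). A sub-model makes each round cheaper, but limits the accuracy that can be reached.

Ma et al. (2025) observed that sparse models improve fastest early in training and dense models later. Their method, FedGMR, moves each client up a ladder of densities whenever progress stalls. They note that the right schedule should follow from the trade-off between capacity, convergence speed and latency, and they leave that trade-off unquantified. Their speed argument compares a restored model with one that has stopped improving. **It does not decide whether the small models were worth training at all**, compared with starting at the final density.

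This leads to the question studied here: *what is the least time in which sub-models can be used to reach a given loss, and does a growing schedule achieve it?*

We answer it for smooth convex losses. Restoring a block of weights changes the best values of the weights already trained. Re-fitting them can be as hard as the original problem, and a gradual schedule must do so at the price of the larger model. A cyclic schedule prunes again and re-fits cheaply.

**Contributions.**

- We characterize the optimal training time for every ladder of nested sub-models with nondecreasing latencies, and give a method that attains it up to the overhead above (Theorem 5.4).
- We prove that gradual restoration has the same worst-case time as static training. Reducing the number of expensive rounds by more than a constant factor requires $\Omega(\sqrt{Lr^2/\varepsilon})$ returns to a small model (Theorem 5.5).
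- We prove that, for general smooth convex losses, even complete knowledge of a nearly optimal sub-model does not reduce the order of the number of dense rounds. This covers importance-based and rolling masks (Theorem 5.6).
- We show that for cross-entropy with a linear predictor, the number of dense rounds can depend on $R$ only logarithmically (Theorem 5.7).

## 2. Related Works

**Sub-model training.** Zhou et al. (2023) and Ma et al. (2025) bound the stationarity error of particular MHFL algorithms. Shulgin and Richtárik (2024) analyze the bias of sub-network training on quadratics. Peste et al. (2021) alternate sparse and dense phases to obtain sparse networks. None of these works bounds the training time from below over all density schedules.

**Multilevel optimization.** Adding a linear correction to a coarse objective is the basic device of nonlinear multigrid (Brandt, 1977; Nash, 2000). Its accelerated version for convex losses has the same worst-case order as a single-level method (Hovhannisyan et al., 2016). One-way, coarse-to-fine schemes give gains under additional structure. Cascadic multigrid uses elliptic regularity (Bornemann and Deuflhard, 1996). Weissmann et al. (2022) and Ardestani-Jaafari et al. (2026) optimize such schedules under assumed convergence bounds for the iterates at each level. Theorem 5.5 shows that the accuracy of the pruned optimum cannot replace such structure.

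**Complexity separation.** The closest upper bounds are two results of Kovalev and coauthors. If a proxy has Hessian within $\delta$ of the true one, then $O(\sqrt{\delta R^2/\varepsilon})$ true gradients suffice (Kovalev et al., 2022a; see also Woodworth et al., 2023). A pruned model lacks entire rows of the Hessian, so it is such a proxy only with $\delta$ of order $L$. Kovalev et al. (2022b) separate the gradient counts of two blocks of variables. They need partial gradients at unpruned points, which a sub-model cannot supply. CMR combines the ideas of these two papers, using only pruned evaluations at the lower levels and allowing any number of levels.

**Summary.** Earlier work analyzes given schedules or uses a stronger oracle. To our knowledge, matching bounds for pruned sub-models and a separation between gradual and cyclic schedules were not known.

## 3. Preliminary: Training with Nested Sub-models

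**Sub-model representation.** The global loss is $F=\frac1C\sum_{i=1}^CF_i$ on $\mathbb R^N$. A *ladder* is a sequence of binary masks $0=m_0\le m_1\le\dots\le m_M=\mathbf 1$. Write $P_jw=w\odot m_j$, and let $V_j$ be the range of $P_j$. *Block* $j$ consists of the coordinates in $m_j$ but not in $m_{j-1}$.

Two numbers describe the quality of level $j$. The first, $r_j$, bounds the norm of the optimal weights that it prunes. The second, $\delta_j$, bounds the change in curvature caused by pruning. Both are defined in Section 5. With $R=r_0$, put
$$\kappa_j=Lr_j^2+\delta_jR^2,\qquad J(\varepsilon)=\min\{j:Lr_j^2\le\varepsilon\}.$$
Level $J(\varepsilon)$ has enough capacity for error $\varepsilon$.

**Rounds and latency.** In a *round at level $j$*, the server chooses at most $q$ points $w\in V_j$ and obtains $F(w)$ and $P_j\nabla F(w)$ for each. The round takes time $c_j$, where $0=c_0<c_1\le\dots\le c_M$. The number $q$ is arbitrary but fixed, and our algorithms use $q=1$. Levels, points and the output $\hat w\in\mathbb R^N$ may depend on the whole history and on private randomness. Thus any aggregation rule and any restoration trigger are allowed.

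**Schedules.** A method is *static* if it uses one level, and *gradual* if its level never decreases. Relative to a level $j$, a round is *high* if its level exceeds $j$, and *low* otherwise. A *pruning* is a high round followed immediately by a low round.

## 4. Cyclic Model Restoration

### 4.1 Sub-model problems

Fix $J=J(\varepsilon)\ge1$. Let $D$ multiply block $i$ by $r_{i-1}$, and put $f(u)=F(Du)$ on $V_J$. Let $\mathcal W_j\subset V_j$ be the product of the unit balls of blocks $1,\dots,j$. A *$(j,\lambda)$-problem* is, up to an additive constant, a function on $V_j$ of the form
$$\Phi(u)=f(u)+\tfrac\lambda2\|u\|^2-\langle b,u\rangle+\iota_{\mathcal W_j}(u),$$
where $\iota$ is the convex indicator. Let $\operatorname{res}_\Phi(u)$ be the least norm of a subgradient at $u$. That subgradient can be computed from one round at level $j$. For $\lambda>0$, the minimizer $u_\Phi$ satisfies $\lambda\|u-u_\Phi\|\le\operatorname{res}_\Phi(u)$.

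**When to restore?** A *$(j,\lambda)$-solver* takes any $b$ and any start $u_0\in V_j$, and returns $u$ with
$$\operatorname{res}_\Phi(u)\le\tfrac\lambda2\|u_0-u_\Phi\|.$$
After $k$ successive calls,
$$\lambda\|u-u_\Phi\|\le\operatorname{res}_\Phi(u)\le2^{-k}\lambda\|u_0-u_\Phi\|.\tag{1}$$
CMR restores after four such calls. It never trains the uncorrected sub-model to a plateau.

### 4.2 Workflow of CMR

Each routine below uses a given $(j,\lambda)$-solver. In the first, $x\in V_j$, $y$ ranges over block $j+1$, and $\Pi$ projects onto the unit ball.

> **Algorithm 1: Restore** (for a $(j+1,\lambda)$-problem)
>
> 1. Project the start onto $\mathcal W_{j+1}$, obtaining $(x_0,y_0)$.
> 2. Let $\mathrm{Fit}(y)$ denote the result of four solver calls from $x_0$, with linear coefficient $b_x-\nabla_xf(x_0,y)+\nabla_xf(x_0,0)$.
> 3. Set $g=\nabla_yf(\mathrm{Fit}(y_0),y_0)$ and $y_1=\Pi\big((b_y-g)/\lambda\big)$.
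> 4. Return $(\mathrm{Fit}(y_1),y_1)$.

> **Algorithm 2: Accelerate**$(\Phi,u_0,k)$ (for a $(j,\nu)$-problem, $0\le\nu\le\lambda/4$)
>
> Set $\sigma=\lambda-\nu$, $A_0=0$, $z_0=u_0$. For $t=1,\dots,k$:
>
> 1. Define $a_t>0$ and $A_t$ by $\sigma a_t^2=A_t=A_{t-1}+a_t$. Put $v_t=(A_{t-1}u_{t-1}+a_tz_{t-1})/A_t$.
> 2. Obtain $u_t$ by two solver calls from $v_t$ on $\Phi+\frac\sigma2\|\cdot-v_t\|^2$. Let $e_t$ be the least-norm subgradient of this function at $u_t$.
> 3. Put $g_t=e_t+\sigma(v_t-u_t)$ and $z_t=z_{t-1}-a_tg_t$.
>
> Return $u_k$.

> **Algorithm 3: Relax** (for a $(j,\mu)$-problem $\Phi_0$ and a start $u_0$, where $\lambda=4^S\mu$)
>
> 1. For $s=0,\dots,S-1$, put $\mu_s=4^s\mu$, $\;u_{s+1}=\mathrm{Accelerate}(\Phi_s,u_s,32\sqrt{\lambda/\mu_s})$, and $\Phi_{s+1}=\Phi_s+\frac{3\mu_s}2\|\cdot-u_{s+1}\|^2$.
> 2. Return the result $u_{S+1}$ of four solver calls on $\Phi_S$ from $u_S$.

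Algorithm 2 is the scheme of Monteiro and Svaiter (2013). Algorithm 3 is recursive regularization (Allen-Zhu, 2018; Lan et al., 2023).

**The full method.** For $j<J$, let $\lambda_j$ be the least integer power of $4$ that is at least $16\kappa_j$. Since $V_0=\{0\}$, level $0$ has a trivial solver. Applying Restore to it gives a $(1,\lambda_0)$-solver $\mathcal A_0$. For $j\ge1$, Relax turns $\mathcal A_{j-1}$ into a $(j,\lambda_j)$-solver, and Restore turns that into a $(j+1,\lambda_j)$-solver $\mathcal A_j$.

CMR runs Accelerate on $f+\iota_{\mathcal W_J}$ from $0$, with solver $\mathcal A_{J-1}$ and $k=\lceil2\sqrt{J\lambda_{J-1}/\varepsilon}\rceil$. It outputs $Du_k$.

## 5. Convergence Analysis

Fix $R=r_0\ge r_1\ge\dots\ge r_M=0$ and $L=\delta_0\ge\delta_1\ge\dots\ge\delta_{M-1}\ge0$.

**Assumption 5.1** (*Smoothness*). $F$ is convex and $\nabla F$ is $L$-Lipschitz.

**Assumption 5.2** (*Capacity*). Some minimizer $w^*$ satisfies $\|w^*-P_jw^*\|\le r_j$ for all $j$. We write $F^*=F(w^*)$.

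**Assumption 5.3** (*Curvature shift*). For $j<M$ and every $y\perp V_j$ with $\|y\|\le r_j$, the map $x\mapsto P_j[\nabla F(x+y)-\nabla F(x)]$ is $\delta_j$-Lipschitz on $V_j$.

If $g$ is convex and $\delta$-smooth, then $\nabla g-\frac\delta2\mathrm{Id}$ is $\frac\delta2$-Lipschitz. Hence the difference of two such functions is $\delta$-smooth, and Assumption 5.3 always holds with $\delta_j=L$. For $j\ge1$ it holds with $\delta_j=\min\{L,Hr_j\}$ if the Hessian is $H$-Lipschitz, and with $\delta_j=0$ for least squares.

A method *succeeds* if, for every such loss, $F(\hat w)-F^*\le\varepsilon$ with probability at least $1/2$. Let $\mathsf T(\varepsilon)$ be the least time budget that admits a successful method for every choice of block sizes. Define $\mathsf T_{\rm gradual}$ and $\mathsf T_{\rm static}$ by restricting the schedule. Our lower bounds hold once all blocks are polynomially large in the number of evaluations, so they apply to any prescribed densities. Put
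$$\Psi(\varepsilon)=\max_{j<J(\varepsilon)}c_{j+1}\sqrt{\frac{Lr_j^2+\delta_jR^2}{\varepsilon}},\qquad \Psi_{\rm st}(\varepsilon)=c_{J(\varepsilon)}\sqrt{\frac{LR^2}{\varepsilon}},$$
where an empty maximum is $0$.

**Proof sketch.** For the upper bound, a regularizer of strength $\kappa_j$ absorbs both the coupling to the restored block and the curvature shift. A constant number of larger rounds then yields one proximal step, and these steps can be accelerated (Appendix A). For least squares, we thread a chain of random rotations through the sub-model and route it periodically through small pruned weights. Each such detour forces a restoration (Appendix B). For the curvature term, we hide a hard function of the retained weights beneath a term that dominates whenever the model is pruned (Appendix C). Appendix D combines the bounds.

**Theorem 5.4** (*Optimal time*). There are universal constants $C_0,C_1$ such that the following hold under Assumptions 5.1–5.3, for $0<\varepsilon<LR^2$ and $J=J(\varepsilon)$.

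(a) The optimal time satisfies
$$\Psi(C_0\varepsilon)\le\mathsf T(\varepsilon)\le\min\Big\{C_1^{J},\;e^{C_1\sqrt{\log(2c_J/c_1)}}\Big\}\,\Psi(\varepsilon).$$
CMR, run on a subset of the levels, attains the upper bound deterministically.

(b) For all values of the $\delta_j$, and also within the class of least-squares losses,
$$\Psi_{\rm st}(C_0\varepsilon)\le\mathsf T_{\rm gradual}(\varepsilon)\le\mathsf T_{\rm static}(\varepsilon)\le C_1\Psi_{\rm st}(\varepsilon).$$

(c) Let $Lr_j^2>C_0\varepsilon$. Among methods with a dimension-independent time budget, the least number of rounds above level $j$ that allows success is $\Theta(\sqrt{\kappa_j/\varepsilon})$, with universal constants.

**Interpretation.** A static or gradual schedule pays the largest latency for the difficulty of the whole problem. An optimal schedule pays each latency only for what the level below misses, namely its pruned weights and its error in curvature. If every $\delta_j=L$, then $\Psi$ and $\Psi_{\rm st}$ agree within a factor $\sqrt2$, and no schedule helps.

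**Theorem 5.5** (*Many cycles are necessary*). Fix $j$ with $r_j>0$. Consider a method that evaluates at most $Q$ points, with at most $T$ high rounds and $K$ prunings. If the blocks are large enough, there is a least-squares loss satisfying Assumptions 5.1–5.3 on which, with probability at least $3/4$,
$$F(\hat w)-F^*\ge\frac L{2560}\min\Big\{\frac{R^2}{(T+1)^2},\frac{r_j^2}{(K+1)^2}\Big\}.$$
The bound also holds for two clients with $L$-smooth least-squares losses that work asynchronously, choose their own levels, take any number of local steps within the total $Q$, and exchange arbitrary messages. In that case $T$ and $K$ are summed over the clients.

**Interpretation.** A method must either prune $\Omega(\sqrt{Lr_j^2/\varepsilon})$ times or use $\Omega(\sqrt{LR^2/\varepsilon})$ high rounds, as if no sub-model existed. By Theorem 5.4(c), for least squares $O(\sqrt{Lr_j^2/\varepsilon})$ prunings already give the full saving. A better restoration trigger cannot close this gap.

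For the next result, allow each evaluation to use an arbitrary, adaptively chosen mask. Call a mask *thin* if it removes at least a quarter of block $j+1$. In particular, $m_1,\dots,m_j$ are thin.

**Theorem 5.6** (*Accuracy of a sub-model is not enough*). Fix $j\ge1$ with $r_j>0$. Give a method complete knowledge of $F(\,\cdot\odot m)$ for every thin mask $m$. Allow it $T$ further rounds on the full model, with $Q$ points in total. If the blocks are large enough, there is a loss satisfying Assumptions 5.1–5.3 on which, with probability at least $3/4$,
$$F(\hat w)-F^*\ge\frac1{320}\min\Big\{\frac{\delta_jR^2}{(T+1)^2},\;Lr_j^2\Big\}.$$

**Interpretation.** Take two levels, the first of density at most $1/3$, with $\delta_1=L$ and $Lr_1^2=640\varepsilon$. The pruned optimum is within $320\varepsilon$ of optimal, and every mask of density at most $1/2$ is thin. Yet reaching error $\varepsilon$ takes $\Omega(\sqrt{LR^2/\varepsilon})$ rounds at density above $1/2$.

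Both lower bounds persist when some clients always hold the full model. Give the hard loss to the remaining fraction $p$ of the clients, count only their rounds, and give the zero loss to the others. The error bounds are then multiplied by $p$.

**Theorem 5.7** (*Relative curvature and cross-entropy*). Let $F$ be twice continuously differentiable and satisfy Assumptions 5.1–5.2. Fix $1\le j<J(\varepsilon)$ and $\chi\ge1$. Suppose that
$$\chi^{-1}v^\top\nabla^2F(x)v\le v^\top\nabla^2F(x+y)v\le\chi\,v^\top\nabla^2F(x)v$$
for all $x,v\in V_j$ and $y\perp V_j$ with $\|y\|\le r_j$. Put $\Lambda=\log(2R/r_j)$. Then error $\varepsilon$ is reached with $O\big(\chi^2\Lambda\sqrt{Lr_j^2/\varepsilon}\big)$ rounds at level $J(\varepsilon)$ and $O\big(\chi^4\Lambda^3\sqrt{LR^2/\varepsilon}\big)$ rounds at level $j$.

**Interpretation.** In softmax regression with features of norm at most $B$, adding $y$ changes every class probability by a factor of at most $e^{2Br_j}$. The Hessian form is an average of variances $\min_c\sum_kp_k(z_k-c)^2$, so the hypothesis holds with $\chi=e^{2Br_j}$. When pruning moves the logits by $O(1)$, cross-entropy therefore has the least-squares round counts up to logarithms. The proof is in Appendix E.

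## 6. Comparison of Schedules

Consider a long ladder with $L=R=1$, latencies $c_j=2^j$, and $r_j=2^{-sj}$ for a fixed $s>0$. Then $c_J\asymp\varepsilon^{-1/(2s)}$. By Theorem 5.4, the optimal time is $\varepsilon^{-a+o(1)}$ with the following exponents $a$.

| Curvature shift ($j\ge1$) | Best static | Best gradual | Optimal (CMR) |
|---|---|---|---|
| $\delta_j=0$ (least squares) | $\frac12+\frac1{2s}$ | $\frac12+\frac1{2s}$ | $\max\{\frac12,\frac1{2s}\}$ |
| $\delta_j=r_j$ | $\frac12+\frac1{2s}$ | $\frac12+\frac1{2s}$ | $\max\{\frac12,\frac14+\frac1{2s}\}$ |
| $\delta_j=1$ (all smooth convex losses) | $\frac12+\frac1{2s}$ | $\frac12+\frac1{2s}$ | $\frac12+\frac1{2s}$ |

For least squares, cycling replaces the product of model size and iteration count by their maximum. These worst-case rates do not contradict the experiments of Ma et al. (2025). Those concern particular tasks, and a static density chosen from bandwidth alone may lie below $J(\varepsilon)$.

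## 7. Conclusion

We quantified the trade-off between capacity, convergence speed and latency for nested sub-models. In the worst case, sub-models save more than a constant factor only if pruning approximately preserves curvature and the schedule returns to them many times.

The upper bounds assume convexity, exact gradients and known parameters, and their constants are not optimized. For long ladders a sub-polynomial gap remains. In Theorem 5.6, successive local steps on a dense model count as separate rounds.

## Appendix A. Analysis of CMR

Auxiliary notation is local to each appendix.

### A.1 Step 1: Restoring one block

**Lemma A.1.** If $j<J$ and $\lambda\ge16\kappa_j$, then Restore is a $(j+1,\lambda)$-solver. It makes eight calls to the $(j,\lambda)$-solver and uses four further rounds of level at most $j+1$.

**Proof.** The counts are immediate. Put $\eta=1/16$. Let $u^*=(x^*,y^*)$ minimize $\Phi$, and let $d_0$ be its distance from the start. The initial projection does not increase this distance.

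Assumption 5.3 and co-coercivity of $\nabla F$ give two facts.

(i) For $\|y\|\le1$, the map $x\mapsto\nabla_xf(x,y)-\nabla_xf(x,0)$ is Lipschitz with constant $\delta_jR^2\le\eta\lambda$.

(ii) For $u=(x,y)$ and $G(u)=\nabla_yf(u)-\nabla_yf(u^*)$,
$$\|G(u)\|^2\le Lr_j^2\langle\nabla f(u)-\nabla f(u^*),u-u^*\rangle.$$

Let $e$ be a subgradient of $\Phi(\cdot,y)$ at $x$. By monotonicity of the normal cone,
$$\langle\nabla_xf(u)-\nabla_xf(u^*),x-x^*\rangle\le\langle e,x-x^*\rangle-\lambda\|x-x^*\|^2.$$
Insert this in (ii) and use $Lr_j^2\le\eta\lambda$. Young's inequality for $\langle e,x-x^*\rangle$ and $\langle G(u),y-y^*\rangle$ then gives
$$\frac{\|G(u)\|^2}{\eta\lambda}+\lambda\|x-x^*\|^2\le\frac{\|e\|^2}\lambda+\eta\lambda\|y-y^*\|^2.\tag{2}$$

Now let $\|y\|\le1$ and $\|y-y^*\|\le d_0$. Let $\bar x$ minimize $\Phi(\cdot,y)$, and put $\Delta=\|x_0-\bar x\|$. By (2) with $e=0$, we have $\Delta\le\frac54d_0$.

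Let $\hat\Phi$ be the problem used in $\mathrm{Fit}(y)$, with minimizer $\hat x$. By (i), the smooth parts of $\hat\Phi$ and $\Phi(\cdot,y)$ have gradients that differ at $x$ by at most $\eta\lambda\|x-x_0\|$. Hence $\|\hat x-\bar x\|\le\eta\Delta$ and $\|x_0-\hat x\|\le(1+\eta)\Delta$. By (1), the point $x=\mathrm{Fit}(y)$ satisfies
$$\operatorname{res}_{\hat\Phi}(x)\le\eta(1+\eta)\lambda\Delta,\qquad\|x-x_0\|\le(1+\eta)^2\Delta.$$
Using (i) once more, and then (2), we obtain
$$\operatorname{res}_{\Phi(\cdot,y)}(\mathrm{Fit}(y))\le3\eta\lambda d_0,\qquad\|G(\mathrm{Fit}(y),y)\|\le2\eta\lambda d_0.\tag{3}$$

Apply (3) to $y_0$. Since $y^*=\Pi((b_y-\nabla_yf(u^*))/\lambda)$, it gives $\|y_1-y^*\|\le2\eta d_0\le d_0$. So (3) also applies to $y_1$.

By the definition of $y_1$, the vector $\nabla_yf(\mathrm{Fit}(y_1),y_1)-g$ is a partial subgradient of $\Phi$ in $y$ at the output. Its norm is at most $4\eta\lambda d_0$ by (3). The domain is a product, so the residual of the output is at most $\sqrt{3^2+4^2}\,\eta\lambda d_0\le\lambda d_0/2$. ∎

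### A.2 Step 2: Accelerating within a level

**Lemma A.2.** For every $u\in\mathcal W_j$, Accelerate satisfies
$$\Phi(u_k)-\Phi(u)\le2\lambda\|u_0-u\|^2/k^2.$$

**Proof.** Let $\bar u$ minimize the problem in its step 2. By (1), $\|e_t\|\le\frac\lambda4\|v_t-\bar u\|$ and $\|v_t-u_t\|\ge\frac34\|v_t-\bar u\|$. Thus $\|e_t\|\le\sigma\|v_t-u_t\|$, which is equivalent to $\|g_t\|^2\le2\sigma\langle g_t,v_t-u_t\rangle$. Since $g_t\in\partial\Phi(u_t)$,
$$\begin{aligned}A_t\Phi(u_t)-A_{t-1}\Phi(u_{t-1})-a_t\Phi(u)&\le A_t\langle g_t,u_t-v_t\rangle+a_t\langle g_t,z_{t-1}-u\rangle\\&\le-\tfrac12a_t^2\|g_t\|^2+a_t\langle g_t,z_{t-1}-u\rangle\\&=\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2,\end{aligned}$$
where the term with $A_0$ is omitted. Sum over $t$. Since $\sqrt{A_t}-\sqrt{A_{t-1}}\ge1/(2\sqrt\sigma)$, we have $A_k\ge k^2/(4\lambda)$. ∎

**Lemma A.3.** Relax is a $(j,\mu)$-solver. It makes at most $132\sqrt{\lambda/\mu}$ calls to the $(j,\lambda)$-solver, and uses at most one further round at level $j$ per call.

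**Proof.** Each $\Phi_s$ is a $(j,4^s\mu)$-problem. Let $p_s$ be its minimizer and $d_s=\|u_s-p_s\|$. Lemma A.2 and strong convexity give $\|u_{s+1}-p_s\|\le d_s/16$ for $s<S$. By (1), the same holds for $s=S$.

Adding a quadratic centered at $u_{s+1}$ cannot move the minimizer away from $u_{s+1}$. Hence $d_{s+1}\le d_s/16$ for $s<S$. Summing $\|u_{s+1}-u_s\|\le\frac{17}{16}d_s$ gives $\|u_{S+1}-u_s\|\le\frac{17}{15}d_s$. Removing the added quadratics,
$$\operatorname{res}_{\Phi_0}(u_{S+1})\le\frac{\lambda d_S}{16}+\sum_{s<S}3\mu_s\cdot\frac{17}{15}d_{s+1}\le\Big(\frac1{16}+\frac{17}{60}\Big)\mu d_0\le\frac{\mu d_0}2.$$
The number of calls is $4+64\sum_{s<S}\sqrt{\lambda/\mu_s}\le132\sqrt{\lambda/\mu}$. ∎

### A.3 Step 3: Counting rounds

**Lemma A.4.** CMR has error at most $\varepsilon$. Its rounds can be divided into groups $j=0,\dots,J-1$, where group $j$ contains at most $240\cdot1056^{J-1-j}\sqrt{J\kappa_j/\varepsilon}$ rounds, all of level at most $j+1$.

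**Proof.** The $\lambda_j$ are non-increasing, so Lemmas A.1 and A.3 justify the construction of the $\mathcal A_j$. The point $u^\circ=D^{-1}P_Jw^*$ lies in $\mathcal W_J$ and has $\|u^\circ\|^2\le J$. Smoothness gives $f(u^\circ)-F^*\le Lr_J^2/2\le\varepsilon/2$. Lemma A.2 gives $f(u_k)-f(u^\circ)\le\varepsilon/2$.

Let $n_j$ be the number of calls to $\mathcal A_j$. Since $\lambda_{J-1}>\varepsilon$, we have $n_{J-1}=2k\le6\sqrt{J\lambda_{J-1}/\varepsilon}$. Also
$$n_{j-1}\le8\cdot132\sqrt{\lambda_{j-1}/\lambda_j}\;n_j.$$
As $\lambda_j<64\kappa_j$, it follows that $n_j\le48\cdot1056^{J-1-j}\sqrt{J\kappa_j/\varepsilon}$. Charge each call with its own four rounds and with the one its caller may use for a subgradient. ∎

## Appendix B. Proof of Theorem 5.5

We work with two clients. In a *job*, one client sees everything learned so far, chooses a level, and adaptively evaluates its own loss and masked gradient at that level. A pruning is a high job whose client's next job is low. Ordering asynchronous jobs by starting time only gives them more information, so we may assume that jobs are sequential.

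We prove the bound for jobs with the constant $640$. A round can be simulated by one job per client. This at most doubles $T$, $K$ and $Q$, and gives the constant $2560$. We may assume $K\le T$. We draw the loss at random and fix the method's randomness; averaging then yields a single hard loss.

### B.1 Step 1: The gated chain

The loss is a weighted form of Nesterov's (2004) chain, divided between two clients as in Arjevani and Shamir (2015). Put
$$h=2(K+1),\qquad\ell=\Big\lceil\frac{T+1}{K+1}\Big\rceil,\qquad n=h\ell\le4(T+1).$$
Choose disjoint groups $w_1,\dots,w_n$ of $d$ coordinates each, called nodes. If $\ell$ divides $k$, node $k$ is *high*: it lies in block $j+1$ and has scale $\theta_k=r_j/\sqrt{2h}$. The other nodes lie in block $1$ and have scale $\theta_k=R/\sqrt{2n}$.

Write $\xi_k=w_k/\theta_k$. Fix a unit vector $\xi_0=v_0$, and set $\theta_0^{-2}=0$. Let $U_1,\dots,U_n$ be independent uniformly random orthogonal $d\times d$ matrices. *Link* $k$ is the term
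$$\omega_k^{-1}\|\xi_k-U_k\xi_{k-1}\|^2,\qquad\omega_k=\frac2L\big(\theta_k^{-2}+\theta_{k-1}^{-2}\big).$$
Let $F_1$ and $F_2$ be the sums of the odd and the even links, and let $F=(F_1+F_2)/2$.

Each link is $L$-smooth, and the links of one client involve disjoint nodes. So $F_1$, $F_2$ and $F$ are $L$-smooth. The minimum $0$ is attained at $\xi_k=v_k:=U_kv_{k-1}$. The high nodes contribute $r_j^2/2$ to $\|w^*\|^2$, and the others at most $R^2/2$. Assumptions 5.1–5.3 follow.

The triangle inequality gives $\|\xi_n-v_n\|\le\sum_k\|\xi_k-U_k\xi_{k-1}\|$. By Cauchy–Schwarz,
$$F(w)\ge\frac{\|\xi_n-v_n\|^2}{2\sum_k\omega_k}\ge\frac{L\|\xi_n-v_n\|^2}{8\sum_k\theta_k^{-2}},\qquad\sum_k\theta_k^{-2}\le\frac{32(T+1)^2}{R^2}+\frac{8(K+1)^2}{r_j^2}.\tag{4}$$

### B.2 Step 2: Counting progress

Call a link a *gate* if it touches a high node. High nodes vanish on $V_j$, and $U_k$ preserves norms. Hence a low job learns nothing about the matrix of a gate.

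Keep a counter $p$, initially $0$. At the start of a job, increase it by one if the client owns link $p+1$, unless that link is a gate and the job is low.

The other links form segments of length at most $\ell-1$. Successive segments are separated by gates of both clients. So a maximal run of low jobs by one client advances the counter within at most one segment. A run that precedes the client's first high job can act only in the first segment, and every other run begins with a pruning. At termination, therefore,
$$p\le T+(K+1)(\ell-1)<n.\tag{5}$$

### B.3 Step 3: The last direction stays hidden

An evaluation can be answered from at most two products, $U_ka$ and $U_k^\top a'$, for each matrix on which it depends. For the analysis, also reveal $v_k=U_kv_{k-1}$ when the counter reaches $k$. Let $E_k$ be the span of the inputs of the revealed products with $U_k$ and the outputs of those with $U_k^\top$. Its dimension is at most $Q'=2Q+1$.

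We use the standard conditioning property of random orthogonal matrices (see, e.g., Rangan et al., 2019). Given the revealed history, the $U_k$ are independent, each is known on $E_k$, and each is a uniformly random isometry from $E_k^\perp$ onto $(U_kE_k)^\perp$. This follows by induction: a product fixes the image or preimage of at most one new direction, and invariance under rotations fixing that direction leaves the rest uniform.

When the method stops, let $E_{n+1}$ be the span of node $n$ of its output. Then reveal the remaining $v_k$ in order. By (5), $v_n$ is among them. Put $Z_0=0$, and let $Z_k=\|\Pi_{E_{k+1}}v_k\|^2$ at the moment $v_k$ is revealed, where $\Pi_E$ is orthogonal projection.

The space $E_{k+1}$ does not change between the revelations of $v_k$ and $v_{k+1}$. Indeed, the owner of link $k$ does not own link $k+1$, and the next job with access to $U_{k+1}$ starts by revealing $v_{k+1}$.

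Thus, given the history just before it is revealed, $v_{k+1}$ is a known vector of squared norm $Z_k$ plus a random vector. The latter is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d-Q'$. The cross term has mean zero, so
$$\mathbb EZ_{k+1}\le\mathbb EZ_k+\frac{Q'}{d-Q'}.$$
For $d\ge(8n+1)Q'$ this gives $\mathbb EZ_n\le1/8$. With probability at least $3/4$, the output therefore satisfies $\|\xi_n-v_n\|^2\ge1-Z_n\ge1/2$. By (4), its error is at least
$$\frac L{640}\min\Big\{\frac{R^2}{(T+1)^2},\frac{r_j^2}{(K+1)^2}\Big\}.\qquad∎$$

## Appendix C. Proof of Theorem 5.6

We use the shifted maximum of Nemirovski (1994), the local smoothing of Guzmán and Nemirovski (2015), and a norm term that handles distant queries, as in Diakonikolas and Guzmán (2020). The new step is to conceal this function from every sub-model. We place it on a product of balls, where its whole range is comparable to the target error. A small amount of pruning error then covers it.

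### C.1 Step 1: The concealed loss

Assume $\delta_j>0$, since otherwise there is nothing to prove. Put $n=T+1$ and $\gamma=1/(4n)$. Let $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and let $y$ have the dimension of block $j+1$. Let $y^\circ$ have equal entries and norm $10$. For independent uniform unit vectors $v_1,\dots,v_n\in\mathbb R^d$ and $0\le t\le n$, define
$$f_t(x,y)=\max\Big\{\max_{k\le t}\big(\langle v_k,x_k\rangle-k\gamma\big),\;\;2\max_{k\le n}\|x_k\|-3,\;\;\|y-y^\circ\|-1\Big\},$$
$$\tilde f_t(x,y)=\min_{x',y'}\Big\{f_t(x',y')+16n\|x'-x\|^2+\tfrac12\|y'-y\|^2\Big\}.$$
For $t=0$ the first term of $f_t$ is absent. Each $\tilde f_t$ is a Moreau envelope. It is convex, with curvature at most $\operatorname{diag}(32nI,I)$.

Since $f_t$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $y$, the minimizer $(x',y')$ lies in
$$\mathcal N(x,y)=\{\|x'-x\|\le\gamma/4,\ \|y'-y\|\le1\}.$$
If $f_t=f_n$ on $\mathcal N(x,y)$, the two minimizers coincide. Then $\tilde f_t$ and $\tilde f_n$ have the same value and gradient at $(x,y)$.

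We have $f_n\ge-1$, with equality at $x_k=-v_k$, $y=y^\circ$. This point also minimizes $\tilde f_n$, with value $-1$. For $X$ in block $1$ and $Y$ in block $j+1$, set
$$F(X,Y)=\alpha\,\tilde f_n\Big(\frac{\sqrt{2n}}RX,\frac{\sqrt{200}}{r_j}Y\Big),\qquad\alpha=\min\Big\{\frac{\delta_jR^2}{64n^2},\frac{Lr_j^2}{200}\Big\},$$
with no dependence on other coordinates.

The curvature of $F$ is at most $\operatorname{diag}(\delta_jI,LI)$. The minimizer above has $\|X\|^2=R^2/2$ and $\|Y\|^2=r_j^2/2$. This gives Assumptions 5.1–5.2. At levels $1\le i\le j$, Assumption 5.3 holds because $F(\cdot,Y)$ is convex and $\delta_j$-smooth for every $Y$. At higher levels, $F$ does not depend on the pruned coordinates.

### C.2 Step 2: Thin masks reveal nothing

If $y$ is supported on a thin mask, then $\|y-y^\circ\|\ge5$. So the third term of $f_n$ is at least $3$ on $\mathcal N(x,y)$. The first term is at most $s=\max_k\|x_k'\|$, and $s\le\max\{3,2s-3\}$. Hence $f_n=f_0$ on $\mathcal N(x,y)$. The restriction of $F$ to any thin mask is therefore independent of $v_1,\dots,v_n$.

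### C.3 Step 3: A dense round reveals one direction

For $1\le t\le n$, call $(x,y)$ *$t$-good* if $|\langle v_k,x_k\rangle|\le\gamma\|x_k\|/16$ for all $k\ge t$. For such a point,
$$f_n=f_t\ge-3/8\quad\text{on }\mathcal N(x,y).\tag{6}$$
To see this, take $(x',y')\in\mathcal N(x,y)$. If $\max_k\|x'_k\|\ge3$, the second term is positive and dominates all linear pieces. Otherwise $\|x_k\|\le4$ for all $k$, so $|\langle v_k,x'_k\rangle|\le\gamma/2$ for $k\ge t$. Piece $t$ then dominates every later piece, and it is at least $-\gamma/2-n\gamma\ge-3/8$.

Fix the method's randomness. Simulate it within its budgets, answering round $t$ from $\tilde f_t$, and regard its output as a point of round $n$. In this simulation, the points of round $t$ depend only on $v_1,\dots,v_{t-1}$. For $k\ge t$, Chebyshev's inequality shows that a given goodness condition fails with probability at most $256/(\gamma^2d)$.

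Take $d\ge1024n(Q+1)/\gamma^2$. With probability at least $3/4$, every point of every round $t$ is $t$-good. On this event, (6) shows by induction that the simulation equals the true run. It also shows that the output has $\tilde f_n\ge-3/8$. Its error is at least $5\alpha/8$, which implies the stated bound. Averaging over the $v_k$ gives a single hard loss. ∎

## Appendix D. Proof of Theorem 5.4

**Lower bounds.** Put $C_0=20480$, and let $Lr_j^2>C_0\varepsilon$. Suppose a successful method uses at most $T$ rounds above level $j$. Its time budget bounds its number of evaluations, so Theorems 5.5 and 5.6 apply in large dimension.

If $Lr_j^2\ge\delta_jR^2$, which includes $j=0$, use Theorem 5.5 with $K=T$. Otherwise use Theorem 5.6. In both cases
$$\varepsilon\ge\frac1{5120}\min\Big\{\frac{\kappa_j}{(T+1)^2},\;Lr_j^2\Big\}.$$
Hence $T+1\ge2\sqrt{\kappa_j/(C_0\varepsilon)}>2$, and so $T\ge\sqrt{\kappa_j/(C_0\varepsilon)}$. Each such round costs at least $c_{j+1}$. This proves the lower bounds in (a) and (c).

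For (b), we may assume $J(C_0\varepsilon)\ge1$. Apply Theorem 5.5 with $j=J(C_0\varepsilon)-1$ and $K=0$. The same calculation gives $T\ge\sqrt{LR^2/(C_0\varepsilon)}$, and each high round costs at least $c_{J(C_0\varepsilon)}$.

**Upper bounds.** Lemma A.4 bounds the time by $C_2^J\Psi(\varepsilon)$ for a universal constant $C_2$. Deleting levels preserves Assumptions 5.1–5.3. Running CMR on the single level $J$ proves (b), and also (c) for $j=0$. Running it on the levels $\{j,J\}$ proves (c) for $j\ge1$.

For the remaining bound in (a), put $\tau=\sqrt{\log(2c_J/c_1)}$. Starting from $J$, repeatedly keep the highest level whose latency is at most $e^{-\tau}$ times that of the last level kept. This gives levels $0=j_0<j_1<\dots<j_{J'}=J$ with
$$J'\le1+\tau,\qquad c_{j_i}\le e^\tau c_{j_{i-1}+1}.$$
On these levels CMR takes time at most $C_2^{1+\tau}e^\tau\Psi(\varepsilon)=e^{O(\tau)}\Psi(\varepsilon)$. ∎

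## Appendix E. Proof of Theorem 5.7

Run CMR on the two levels $\{j,J\}$, taking the upper regularization $\lambda$ to be the least power of $4$ that is at least $16Lr_j^2$. By Lemmas A.1 and A.3, the sub-model has a solver with parameter $\lambda$ that costs $O(R/r_j)$ rounds at level $j$. The outer loop makes $O(\sqrt{Lr_j^2/\varepsilon})$ calls to a solver for the upper level. It remains to construct that solver, in place of Restore.

Let $\phi$ be the smooth part of an upper-level problem, $\mathcal W$ its domain and $u^*$ its minimizer. Project the start onto $\mathcal W$, and let $d_0$ be its distance from $u^*$. Put
$$\psi(x,y)=f(x,0)+\tfrac\lambda2\|(x,y)\|^2,\qquad\Gamma=2+LR^2/\lambda.$$
Both $\phi$ and $\psi$ are $\lambda$-strongly convex and $\Gamma\lambda$-smooth.

A positive semidefinite form satisfies $H[a+a']\le2H[a]+2H[a']$. Use this to split a direction into its $x$ and $y$ parts. The hypothesis and $\nabla^2_{yy}f\preceq\lambda I$ then give
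$$(3\chi)^{-1}\nabla^2\psi\preceq\nabla^2\phi\preceq3\chi\nabla^2\psi\quad\text{on }\mathcal W.$$
Consider the Bregman gradient step
$$\mathcal B(u)=\arg\min_{u'\in\mathcal W}\Big\{\psi(u')-\big\langle\nabla\psi(u)-\tfrac1{3\chi}\nabla\phi(u),u'\big\rangle\Big\}.$$
Write $\mathcal D$ for the Bregman divergence of $\psi$. The one-step inequality for relatively smooth and relatively strongly convex functions (Lu et al., 2018, proof of Theorem 3.1) states that
$$0\le\phi(\mathcal B(u))-\phi(u^*)\le\Big(3\chi-\frac1{3\chi}\Big)\mathcal D(u^*,u)-3\chi\,\mathcal D(u^*,\mathcal B(u)).$$
Hence $k=O(\chi^2\log\Gamma)$ exact steps reach distance $d_0/(16\Gamma)$ from $u^*$.

The map $\mathcal B$ is $\Gamma$-Lipschitz on $\mathcal W$ and fixes $u^*$. Its $y$ part is a projection, and its $x$ part is a sub-model problem with parameter $\lambda$. Approximate the latter by $s$ solver calls from the current $x$. By (1), the error of one step is at most $2^{1-s}\Gamma\|u-u^*\|$.

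After $t$ approximate steps, the distance from $u^*$ is therefore at most $(3\Gamma)^td_0$. The deviation from the exact iterate after $k$ steps is at most $k2^{-s}(3\Gamma)^kd_0$. Some $s=O(k\log\Gamma)$ makes this at most $d_0/(16\Gamma)$.

The resulting point $u$ is within $d_0/(8\Gamma)$ of $u^*$. One projected gradient step of size $1/(\Gamma\lambda)$ gives $u^+$ with residual at most
$$\Gamma\lambda\|u-u^+\|\le2\Gamma\lambda\|u-u^*\|\le\lambda d_0/4.$$
This is the required solver. It uses $k+1$ rounds at level $J$, and $O(ksR/r_j)$ rounds at level $j$. Since $\log\Gamma=O(\Lambda)$, multiplying by the number of outer calls gives both counts. ∎
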